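\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rloc}{R_{\mathrm{loc}}}
\newcommand{\Rsep}{R_{\mathrm{sep}}}

\begin{document}

\title{Caching with Arbitrary Coded Placement:\\
The Exact Large-Library Tradeoff under Demand-Local Delivery,
and a New General Converse}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the peak rate of coded caching with $N$ files, $K$ users and caches of size $M$, with no linearity assumption in either phase. Call the delivery demand-local if each broadcast is computed from the requested files alone. Under this condition and for $N\ge K(K+1)/2$, we prove that the rate $R_c$ of Maddah-Ali and Niesen is exactly optimal at every cache size, whatever the placement. For all $N$ and $K$, the best demand-local rate $R$ satisfies $1+R_c\le(1+3M^{-2/3})(1+R)$ when $M\ge1$. If the delivery is arbitrary but the caches encode each file separately, $R_c$ is exactly optimal for all $N\ge K$. With no restriction on either phase, the optimal rate $R^*$ satisfies $1+R_c\le\frac32(1+3M^{-1/2})(1+R^*)$ when $M\ge4$. This lowers the known gap of $2$ to $3/2+o(1)$ when the cache size and the rate are both large.
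\end{abstract}

\section{Introduction}

A caching system fills the users' memories before their requests are known and then serves all requests with one broadcast. Maddah-Ali and Niesen \cite{man} showed that a coded broadcast gives a large gain even when the caches hold plain pieces of the files. Chen, Fan and Letaief \cite{cfl} showed that users with small buffers do better by storing sums of pieces of different files. With $K\ge N$ users, $N$ files and cache size $M\le1/K$, their scheme meets the cut-set bound. Further coded placements were found in \cite{tianchen,gv,caoxu}, and the exact small-buffer tradeoff was extended in \cite{gv,krj}. These works raise the question of how far the benefit of coded placement reaches.

The known converses leave much room. For uncoded placement the tradeoff is known exactly \cite{wtp,yma}, and for $N\ge K$ it is that of \cite{man}. For arbitrary placement, Yu, Maddah-Ali and Avestimehr \cite{yma2} determined it within a factor of $2.00884$, and within a factor of $2$ if $N\ge K(K+1)/2$. In the latter case their bound is exact for $M\le N/K$. As $N\to\infty$ they also obtain the exact rate for $KM/N\ge\lceil(K-3)/2\rceil$, which settles that limit for $K\le5$. Computer-aided bounds are available for small systems \cite{tian,caoxu}. Tuninetti \cite{tun} recently gave a converse for row-wise placements, a class confined to $M\le N/K$.

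We give a converse in which the users move through an ordered list of files, each from a different starting point, over several broadcasts. It determines the entire tradeoff for arbitrary placement when $N\ge K(K+1)/2$, provided that a broadcast depends only on the files that were requested. The deliveries in \cite{man,cfl,yma} all have this property. Under the same condition, and for all $N$ and $K$, the relative gain of coded placement vanishes as the buffer grows. The argument also shows that for $N\ge K$ no code improves on \cite{man} unless its caches mix different files, as those of \cite{cfl} do. Finally, a recursive use of the argument applies to all codes, and reduces the gap from $2$ to $3/2+o(1)$ for large buffers and rates.

Several ingredients have precedents. Converses that use several broadcasts go back to \cite{man} and were developed in \cite{gr}, and cyclically shifted demands appear in \cite{krj}. The averaging over users and files, and the one-broadcast recursion (\ref{eq:peel}) below, are from \cite{yma2}. Our main inequality has the same form as the tradeoff of exact-repair regenerating codes with $k=d=n-1$, proved for linear codes in \cite{pk,emt,duursma} and recently for all codes by Tian \cite{tianrepair}. When the caches encode each file separately, fixing the broadcast produces a repair problem of that kind, so Theorem~\ref{thm:sep} is a close relative of Tian's result. In our other theorems a cache need not split into per-file parts that could serve as repair messages. Our proofs use only Shannon-type inequalities.

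\section{Problem Setting}

Write $[n]=\{1,\ldots,n\}$ and $x^+=\max(x,0)$. For a sequence $V$, write $V_i^j=(V_i,\ldots,V_j)$, which is empty if $j<i$.

A server holds independent files $W=(W_1,\ldots,W_N)$, each uniform on $F$ bits. User $k\in[K]$ stores a function $Z_k$ of $W$. For a demand $d\in[N]^K$, the server broadcasts a function $X_d$ of $W$, and user $k$ estimates $W_{d_k}$ from $(d,X_d,Z_k)$. For $0\le M\le N$, the pair $(M,R)$ is achievable if there is a sequence of codes with $F\to\infty$, caches of at most $(M+o(1))F$ bits, broadcasts of at most $(R+o(1))F$ bits, and vanishing error probability for every $d$ and $k$. The infimum of achievable rates is denoted by $R^*(M)$.

We also consider two classes of codes. Each restricts only one phase, and both allow nonlinear maps.
\begin{itemize}
\item The delivery is \emph{demand-local} if every $X_d$ is a function of $(W_{d_1},\ldots,W_{d_K})$. The optimal rate in this class is $\Rloc(M)$.
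\item The placement is \emph{separable} if $Z_k=(f_{k1}(W_1),\ldots,f_{kN}(W_N))$ for some functions $f_{kn}$. The optimal rate in this class is $\Rsep(M)$.
\end{itemize}

For an integer $L\ge1$, let $\rho_L(x)$ be the piecewise linear function that equals $(L-x)/(1+x)$ at $x=0,1,\ldots,L$ and vanishes for $x\ge L$. It is nonincreasing, and
\begin{equation}\label{eq:rho}
1+\rho_L(x)=\frac{(L+1)(2t-x)}{t(t+1)}\qquad\text{for } t\in[L],\ t-1\le x\le t .
\end{equation}
The coded delivery of \cite{man}, with memory sharing, achieves
\[
R_c(M)=\rho_K(KM/N)
\]
for all $N$ and $K$. That scheme belongs to both classes. Hence $\Rloc$ and $\Rsep$ both lie between $R^*$ and $R_c$.

\section{Main Results}

\begin{thm}[Arbitrary placement, demand-local delivery]\label{thm:loc}
If $N\ge K(K+1)/2$, then
\[
\Rloc(M)=R_c(M)\qquad\text{for all } M\in[0,N].
\]
\end{thm}

\begin{thm}[Demand-local delivery, any library size]\label{thm:large}
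For all $N$, $K$, $M$ and all integers $1\le L\le\min(N,K)$,
\begin{equation}\label{eq:locgen}
\Rloc(M)\ge\rho_L\!\left(\frac{2\sigma M}{L+1}\right),
\qquad
\sigma=\max_{0\le j<L}\frac{L(L+1)-j(j+1)}{2(N-j)},
\end{equation}
where $j$ runs over integers. Moreover, for $M\ge1$,
\begin{equation}\label{eq:locgap}
1+R_c(M)\le\bigl(1+3M^{-2/3}\bigr)\bigl(1+\Rloc(M)\bigr).
\end{equation}
\end{thm}

\begin{thm}[Separable placement, arbitrary delivery]\label{thm:sep}
If $N\ge K$, then
\[
\Rsep(M)=R_c(M)\qquad\text{for all } M\in[0,N].
\]
\end{thm}

\begin{thm}[All codes]\label{thm:all}
For all $N$, $K$, $M$ and all integers $1\le L\le\min(N,K)$,
\begin{equation}\label{eq:all}
\bigl(1+R^*(M)\bigr)\left(1+\frac{M}{\lfloor N/L\rfloor}\right)\ge\frac23(L+1).
\end{equation}
Moreover, for $M\ge4$,
\begin{equation}\label{eq:allgap}
1+R_c(M)\le\frac32\bigl(1+3M^{-1/2}\bigr)\bigl(1+R^*(M)\bigr).
\end{equation}
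If $K$ divides $N$ and $M\ge N/K$, then $1+R_c(M)\le\frac32(1+R^*(M))$.
\end{thm}

Theorem~\ref{thm:loc} covers the same library sizes as the factor-$2$ theorem of \cite{yma2}. For demand-local delivery it replaces that factor by $1$, at every $K$ and $M$.

The bound (\ref{eq:locgap}) is uniform in $N$ and $K$. It implies that $R_c/\Rloc\to1$ along every sequence of systems with $M\to\infty$ and $M<N$. Indeed, the cut-set bound gives $\Rloc\ge1-M/N$, so (\ref{eq:locgap}) suffices when $M/N$ stays away from $1$. When $M/N\to1$, the cut-set bound and $R_c\le N/M-1$ suffice. Thus, under demand-local delivery, coded placement can save a fixed fraction of the rate only for buffers of a bounded number of files.

Theorem~\ref{thm:sep} extends the optimality result of \cite{wtp,yma} for $N\ge K$ from storing bits of each file to storing arbitrary functions of each file. This wider class is known to help in other caching models, for example with decentralized placement \cite{wu} or offline users \cite{tun}.

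To compare Theorem~\ref{thm:all} with \cite{yma2}, let $M$, $N/M$ and $KM/N$ all tend to infinity. Then $R_c=(1+o(1))N/M$. The bound of \cite[Theorem~2]{yma2} gives $R^*\ge(\frac12-o(1))N/M$, while (\ref{eq:allgap}) gives $R^*\ge(\frac23-o(1))N/M$.

\section{Examples}

In this section entropies are measured in files, and vanishing error terms are omitted.

{\bf Example 1.} Let $K=3$ and $N=6$, with demand-local delivery. Choose three files $A,B,C$. Let $X_1$ serve the demand $(A,B,C)$ and let $X_2$ serve $(B,C,C)$. Both are functions of $(A,B,C)$. Following the files that each user decodes gives
\begin{align*}
I(Z_1;A,B,C)&\ge H(A\mid X_1)+H(B\mid A,X_1,X_2),\\
I(Z_2;B,C\mid A)&\ge H(B\mid A,X_1)+H(C\mid A,B,X_1,X_2),\\
I(Z_3;C\mid A,B)&\ge H(C\mid A,B,X_1).
\end{align*}
The first terms on the right add up to $H(A,B,C\mid X_1)\ge3-R$. The second terms add up to $H(B,C\mid A,X_1,X_2)\ge2-2R$.

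Let $g_a$ be the average information that a cache has about one file when $a-1$ other files are known. The sequence $g_a$ is nondecreasing, and $g_1+\cdots+g_6\le M$. Averaged over all labelings, the left sides add up to
\[
g_1+2g_2+3g_3\le g_1+(g_2+g_3)+(g_4+g_5+g_6)\le M .
\]
Hence $M+3R\ge5$, which is the line through the points $(2,1)$ and $(4,1/3)$ of $R_c$. This small case is known \cite{yma2}, and it shows how the general proof works.

{\bf Example 2.} Let $K=6$ and $N=21$. The same two-broadcast argument gives $M+3R\ge11$ under demand-local delivery. This is the line through $(7/2,5/2)$ and $(7,4/3)$, that is, the segment $1\le KM/N\le2$ of $R_c$. The exact results of \cite{yma2} do not cover the interior of this segment for $K=6$, even as $N\to\infty$.

{\bf Example 3.} Let $N=K\ge2$ and $M=1/K$. The code of \cite{cfl} is demand-local, and its rate $K-1$ is below $R_c(1/K)$. So Theorem~\ref{thm:loc} needs some condition on $N$, and Theorem~\ref{thm:sep} needs some condition on the placement. For this code $g_1=\cdots=g_{K-1}=0$ and $g_K=1/K$. With $L=K$ we have $\sigma=K$, and the code meets (\ref{eq:locgen}) with equality.

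{\bf Example 4.} Let $N=K=10^4$ and $M=99$, with no restriction on the code. Then $R_c=99.01$. The bound of \cite[Theorem~2]{yma2} is at most $50.5$ here, while (\ref{eq:all}) with $L=K$ gives $R^*>65.6$.

\section{Proof of Theorems}

Fix an achievable pair $(M,R)$ and a sequence of codes achieving it. There are finitely many variables $W_n,Z_k,X_d$. We may therefore pass to a subsequence along which all their joint entropies, divided by $F$, converge. From now on $H$ and $I$ denote these limits. They obey the chain rule and the Shannon inequalities. The files are independent with $H(W_n)=1$, caches and broadcasts have zero entropy given $W$, and
\[
H(Z_k)\le M,\qquad H(X_d)\le R,\qquad H(W_{d_k}\mid X_d,Z_k)=0 .
\]
The last identity follows from Fano's inequality.

\subsection{Three Lemmas}

The first lemma is the main step. It holds for every code.

\begin{lem}\label{lem:chain}
Take $L$ distinct users, with caches relabeled $Z_1,\ldots,Z_L$, and $L$ distinct files $V_1,\ldots,V_L$. Let $U$ be any collection of files and caches. For $i\in[L]$, let $X_i$ be the broadcast for a demand in which the $k$th of these users requests $V_{k+i-1}$, for every $k\le L-i+1$. All other requests are arbitrary. Then, for $0\le t\le L$,
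\begin{equation}\label{eq:chain}
\sum_{k=1}^{L}I\bigl(Z_k;V_k^L,X_1^t\mid V_1^{k-1},U\bigr)
\ge\sum_{i=1}^{t}\Bigl(H(V_1^L\mid U)-(i-1)-\sum_{j=1}^{i}H(X_j\mid U)\Bigr).
\end{equation}
\end{lem}

\begin{IEEEproof}
Fix $k$ and put $m=\min(t,L-k+1)$. Expand the $k$th mutual information by the chain rule, beginning with the variables
\[
X_1,\ V_k,\ X_2,\ V_{k+1},\ \ldots,\ X_m,\ V_{k+m-1}
\]
in this order. Keep only the terms that belong to these $m$ files. Since $(Z_k,X_i)$ determines $V_{k+i-1}$, we obtain
\begin{align*}
I\bigl(Z_k;V_k^L,X_1^t\mid V_1^{k-1},U\bigr)
&\ge\sum_{i=1}^{m}I\bigl(Z_k;V_{k+i-1}\mid V_1^{k+i-2},X_1^i,U\bigr)\\
&=\sum_{i=1}^{m}H\bigl(V_{k+i-1}\mid V_1^{k+i-2},X_1^i,U\bigr).
\end{align*}
Sum over $k$ and collect the terms with the same $i\le t$. For this $i$, the index $a=k+i-1$ takes each value from $i$ to $L$ exactly once. These terms therefore add up to
\[
\sum_{a=i}^{L}H\bigl(V_a\mid V_1^{a-1},X_1^i,U\bigr)=H\bigl(V_1^L\mid V_1^{i-1},X_1^i,U\bigr).
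\]
This is at least $H(V_1^L\mid U)-H(V_1^{i-1},X_1^i\mid U)$, which is at least the $i$th summand in (\ref{eq:chain}).
\end{IEEEproof}

Suppose that $U$ is empty or consists of files outside $V_1^L$. Then the right side of (\ref{eq:chain}) is at least
\[
t(L+1)-\frac{t(t+1)}{2}(1+R).
\]
If $P\ge0$ bounds this quantity from above for every $t\in[L]$, then
\begin{equation}\label{eq:convert}
R\ge\rho_L\!\left(\frac{2P}{L+1}\right).
\end{equation}
To see this, put $x=2P/(L+1)$. The hypothesis reads $1+R\ge(L+1)(2t-x)/(t(t+1))$. If $x\le L$, choose $t$ with $t-1\le x\le t$ and apply (\ref{eq:rho}). If $x>L$, then $\rho_L(x)=0$.

The second lemma records standard properties of an averaged cache.

\begin{lem}\label{lem:profile}
Choose a user and an ordering $V_1,\ldots,V_N$ of the files, uniformly and independently. Let $Z$ be that user's cache, and put $g_a=\E\,I(Z;V_a\mid V_1^{a-1})$. Then
\[
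0\le g_1\le\cdots\le g_N,\qquad \sum_{a=1}^Ng_a\le M .
\]
\end{lem}

\begin{IEEEproof}
The sum equals $\E\,I(Z;W)\le M$. Independence of the files gives $g_a=1-\E H(V_a\mid Z,V_1^{a-1})$. Finally,
\[
\E H(V_{a+1}\mid Z,V_1^a)\le\E H(V_{a+1}\mid Z,V_2^a)=\E H(V_a\mid Z,V_1^{a-1}),
\]
because the ordering is uniform.
\end{IEEEproof}

The third lemma compares a subsystem of $L$ users with the whole system.

\begin{lem}\label{lem:compare}
Let $0<\mu\le1$, $\eta\ge0$ and $1\le L\le K$. Put $\theta=0$ if $L=K$, and $\theta=1/(\mu(L+1))$ otherwise. Then
\[
1+\rho_K(K\mu)\le(1+\eta+\theta)\Bigl(1+\rho_L\bigl((1+\eta)L\mu\bigr)\Bigr).
\]
\end{lem}

\begin{IEEEproof}
The function $x(1+\rho_K(x))$ is continuous and nondecreasing. Indeed, by (\ref{eq:rho}) it is a positive multiple of $x(2t-x)$ on $[t-1,t]$, and it equals $x$ for $x\ge K$. This proves the case $L=K$. It also gives $1+\rho_K(K\mu)\le1/\mu$.

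Since $1/(1+x)$ is convex, we have $1+\rho_L(x)\ge(L+1)/(1+x)$ for all $x\ge0$. Therefore
\[
\frac{1+\rho_K(K\mu)}{1+\rho_L((1+\eta)L\mu)}\le\frac{1+(1+\eta)L\mu}{\mu(L+1)}\le\frac1{\mu(L+1)}+1+\eta ,
\]
which proves the case $L<K$.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:loc} and Theorem \ref{thm:large}}

Let the delivery be demand-local and let $L\le\min(N,K)$. Order the users and the files uniformly and independently. Apply Lemma~\ref{lem:chain} to the first $L$ of each, with $U$ empty. In the $i$th demand, let the $k$th user request $V_{\min(k+i-1,L)}$, for every $k\in[K]$.

All requests lie in $V_1^L$, so every $X_i$ is a function of $V_1^L$. The $k$th term on the left of (\ref{eq:chain}) thus equals
\[
I(Z_k;V_k^L\mid V_1^{k-1})=\sum_{a=k}^{L}I(Z_k;V_a\mid V_1^{a-1}).
\]
Hence the mean of the left side of (\ref{eq:chain}) is $\sum_{a=1}^La\,g_a$.

Put $g_0=0$ and $c_j=g_{j+1}-g_j\ge0$ for $0\le j<N$. By the definition of $\sigma$ and Lemma~\ref{lem:profile},
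\[
\sum_{a=1}^{L}a\,g_a
=\sum_{j=0}^{L-1}c_j\,\frac{L(L+1)-j(j+1)}2
\le\sigma\sum_{j=0}^{N-1}c_j(N-j)
=\sigma\sum_{a=1}^{N}g_a\le\sigma M .
\]
Now (\ref{eq:convert}) with $P=\sigma M$ proves (\ref{eq:locgen}).

Write $A=L(L+1)/2$. If $N\ge A$, then $jA\le Nj(j+1)/2$ for every integer $j\ge0$. For $j<L$ this is equivalent to
\[
\frac{A-j(j+1)/2}{N-j}\le\frac AN .
\]
So $\sigma=A/N$. Taking $L=K$ in (\ref{eq:locgen}) gives $\Rloc(M)\ge\rho_K(KM/N)=R_c(M)$. The scheme of \cite{man} gives the reverse inequality, and Theorem~\ref{thm:loc} follows.

It remains to prove (\ref{eq:locgap}). For any $L\le N$ we have $\sigma\le L\le N$, because $\sum_{a=j+1}^La\le L(N-j)$. At a maximizing $j$,
\[
\sigma N=A+j\sigma-\frac{j(j+1)}2\le A+\frac{\sigma^2}2 .
\]
Since $\sigma\le N$, this gives $\sigma\le2A/N$. Substituting back gives $\sigma\le(A/N)(1+2A/N^2)$, that is,
\[
\frac{2\sigma M}{L+1}\le\frac{LM}{N}\left(1+\frac{L(L+1)}{N^2}\right).
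\]
For $1\le M\le N$, take $L=\min(K,\lfloor NM^{-1/3}\rfloor)$, which lies in $[\min(N,K)]$. Then $L(L+1)/N^2\le2M^{-2/3}$. Apply Lemma~\ref{lem:compare} with $\mu=M/N$ and $\eta=2M^{-2/3}$. If $L<K$, then $L+1>NM^{-1/3}$, so $\theta\le M^{-2/3}$ in either case. Together with (\ref{eq:locgen}), this proves (\ref{eq:locgap}).

\subsection{Proof of Theorem \ref{thm:sep}}

Let the placement be separable and let $N\ge K$. Use the random orderings and the demands of the previous proof, with $L=K$. This time let $U$ consist of the other $N-K$ files.

The $k$th term on the left of (\ref{eq:chain}) is at most $H(Z_k\mid V_1^{k-1},U)$. Here all files except $K-k+1$ are given. By Lemma~\ref{lem:profile}, the mean of this entropy is
\[
\sum_{a=N-K+k}^{N}g_a\le(K-k+1)\,g_N .
\]
The components of a separable cache are independent. So $H(Z_k)$ is the sum, over $n\in[N]$, of the entropy of $Z_k$ given all files except $W_n$. It follows that $g_N\le M/N$.

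We may therefore take $P=K(K+1)M/(2N)$ in (\ref{eq:convert}). This gives $R\ge\rho_K(KM/N)$, and the scheme of \cite{man} attains this rate.

\subsection{Proof of Theorem \ref{thm:all}}

We first treat a system with equally many files and users. We reveal the caches one at a time and follow two quantities. One is the remaining entropy of a broadcast. The other is the remaining entropy of the library, summed over the number of known files. The smaller either quantity is, the faster the other must fall, and this bounds their product.

\begin{lem}\label{lem:square}
Suppose that $(M,R)$ is achievable with $n$ files and $n$ users, where $0\le M\le n$. Then
\begin{equation}\label{eq:square}
1+R\ge\frac{2(n+1)}{3(1+M)}\left(1+\frac{3}{16M+28}\right).
\end{equation}
If also $M\ge1$, then $1+R\ge\frac23(1+\rho_n(M))$.
\end{lem}

\begin{IEEEproof}
For $\gamma\ge0$ and $y>0$, the trapezoid rule for the convex function $x\mapsto(\gamma-xy)^+$ gives
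\begin{equation}\label{eq:trap}
\sum_{i\ge1}(\gamma-iy)^+\ge\frac{\gamma^2}{2y}-\frac\gamma2 .
\end{equation}

Relabel the users and the files by independent uniform permutations. Let $X$ be the broadcast for the demand in which user $k$ requests $W_k$ for every $k$. Put $m=n+1$ and $s=M+1$. For $0\le b,\tau\le n$, define
\begin{gather*}
\phi(b,\tau)=\E H(W\mid Z_1^b,W_1^\tau),\qquad
y_b=1+\E H(X\mid Z_1^b,W_1^b),\\
\gamma_b=(m-bs)^+,\qquad
Q_b=\gamma_b+2\sum_{\tau=b}^{n}\phi(b,\tau).
\end{gather*}
Then $Q_0=m^2$, $y_0\le1+R$, $Q_n=\gamma_n\le1$ and $y_n=1$. Also $\phi(b,\tau)\ge(n-\tau-bM)^+$, so
\begin{equation}\label{eq:phi}
\phi(b,b-1)\ge\gamma_b\qquad(1\le b\le n).
\end{equation}

\emph{Step 1: the decrease of $y_b$.} For $b\in[n]$, let $w_b=\E H(W_b\mid Z_1^b,W_1^{b-1})$. Since $(X,Z_b)$ determines $W_b$,
\begin{equation}\label{eq:peel}
y_{b-1}\ge1+\E H(X,W_b\mid Z_1^b,W_1^{b-1})=y_b+w_b .
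\end{equation}
The difference $\phi(b,\tau-1)-\phi(b,\tau)$ equals $\E H(W_\tau\mid Z_1^b,W_1^{\tau-1})$. As in Lemma~\ref{lem:profile}, it is nonincreasing in $\tau$, and at $\tau=b$ it is $w_b$. With (\ref{eq:phi}) this gives
\[
\phi(b,b-1+i)\ge(\gamma_b-iw_b)^+\qquad(1\le i\le n-b+1).
\]
At $i=n-b+1$ the left side is zero. Hence $\gamma_b\le(n-b+1)w_b$, and $(\gamma_b-iw_b)^+=0$ for all larger $i$. Summing over $i$ and using (\ref{eq:trap}), we obtain
\begin{equation}\label{eq:w}
Q_bw_b\ge\gamma_b^2,\qquad w_b\ge\gamma_b/m .
\end{equation}
Both inequalities also hold if $w_b=0$, since then $\gamma_b=0$.

\emph{Step 2: the decrease of $Q_b$.} Fix $0\le b\le n-1$. Apply Lemma~\ref{lem:chain} to the last $L=n-b$ users and files, with $U=(Z_1^b,W_1^b)$. In the $i$th demand, each user $k\le b$ requests $W_k$, and the requests of the other users are shifted cyclically by $i-1$ places among the last $L$ files.

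Each such demand is the identity after a relabeling of the last $L$ files, which does not change $U$. Hence $\E H(X_i\mid U)=y_b-1$ for every $i$. Since $H(W\mid U)\ge n-bs$, the mean of the $i$th summand on the right of (\ref{eq:chain}) is at least $m-bs-iy_b$. As $s\ge1$ and $y_b\ge1$, this expression can be positive only for $i\le L$. Choose $t$ so that exactly its positive values are included.

The $k$th term on the left of (\ref{eq:chain}) is at most $H(Z_{b+k}\mid Z_1^b,W_1^{\tau})$, where $\tau=b+k-1$. Caches are functions of $W$, so the mean of this entropy is $\phi(b,\tau)-\phi(b+1,\tau)$. Thus
\[
\sum_{\tau=b}^{n-1}\bigl(\phi(b,\tau)-\phi(b+1,\tau)\bigr)
\ge\sum_{i\ge1}(\gamma_b-iy_b)^+
\ge\frac{\gamma_b^2}{2y_b}-\frac{\gamma_b}2 .
\]
Twice the left side equals $(Q_b-\gamma_b)-(Q_{b+1}-\gamma_{b+1})-2\phi(b+1,b)$. By (\ref{eq:phi}), we conclude that
\begin{equation}\label{eq:Q}
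Q_b\ge Q_{b+1}+\gamma_{b+1}+\frac{\gamma_b^2}{y_b}.
\end{equation}

\emph{Step 3: the product.} Multiply (\ref{eq:Q}) by $y_b$, and then use (\ref{eq:peel}) and (\ref{eq:w}) at index $b+1$. This gives
\[
Q_by_b\ge Q_{b+1}y_{b+1}+\gamma_b^2+\gamma_{b+1}^2+\gamma_{b+1}y_b .
\]
Sum over $0\le b\le n-1$. With $Q_ny_n\ge\gamma_n^2$ and $\gamma_{n+1}=0$, we get
\begin{equation}\label{eq:sum}
m^2(1+R)\ge\sum_{b=0}^{n}\bigl(\gamma_b^2+\gamma_{b+1}^2\bigr)+\sum_{b=1}^{n}\gamma_by_{b-1}.
\end{equation}

\emph{Step 4: the two sums.} Put $v=s/m\in(0,1]$. If $p\ge q\ge0$ and $p-q\le s$, then
\[
p^2+q^2=\frac23(p^2+pq+q^2)+\frac{(p-q)^2}3\ge\frac{2(p^3-q^3)}{3s}+\frac{(p-q)^2}3 .
\]
Apply this with $p=\gamma_b$ and $q=\gamma_{b+1}$. At least $\lfloor m/s\rfloor\ge m/(2s)$ of these pairs have $p-q=s$. So the first sum in (\ref{eq:sum}) is at least
\[
\frac{2m^3}{3s}+\frac{ms}{6}=\frac{2m^3}{3s}\left(1+\frac{v^2}4\right).
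\]
By (\ref{eq:peel}) and (\ref{eq:w}), $y_{b-1}\ge\sum_{c=b}^n\gamma_c/m$. By (\ref{eq:trap}), $\sum_{b=1}^n\gamma_b\ge m^2(1-v)/(2s)$. So the second sum is at least
\[
\frac1{2m}\Bigl(\sum_{b=1}^n\gamma_b\Bigr)^2\ge\frac{2m^3}{3s}\cdot\frac{3(1-v)^2}{16s}.
\]
The Cauchy--Schwarz inequality gives
\[
\frac{v^2}{4}+\frac{(1-v)^2}{16s/3}\ge\frac1{4+16s/3}=\frac3{16s+12},
\]
and (\ref{eq:square}) follows.

Finally, let $1\le M<n$, and write $M=j+f$ with $j=\lfloor M\rfloor\ge1$. Then $2\le s\le j+2$, so (\ref{eq:rho}) gives
\[
1+\rho_n(M)=\frac ms\left(1+\frac{f(1-f)}{(j+1)(j+2)}\right)
\le\frac ms\left(1+\frac1{8s}\right)
\le\frac ms\left(1+\frac3{16s+12}\right).
\]
With (\ref{eq:square}), this proves the last assertion. The case $M=n$ is trivial.
\end{IEEEproof}

We now return to general $N$ and $K$. Let $L\le\min(N,K)$ and $q=\lfloor N/L\rfloor$. Keep $L$ users, and form $L$ new files, each a group of $q$ original files.

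Fix the contents of the other $N-qL$ files at a value for which the sum of all the error probabilities does not exceed its mean. This sum still tends to zero. A demand for new files can be served by $q$ original broadcasts, the $i$th of which delivers the $i$th member of each requested group. The new files have $qF$ bits. Hence $(M/q,R)$ is achievable with $L$ files and $L$ users.

Lemma~\ref{lem:square} now gives (\ref{eq:all}) when $M/q\le L$, and (\ref{eq:all}) is trivial otherwise. Enlarging the caches preserves achievability, so the lemma also gives
\begin{equation}\label{eq:env}
1+R^*(M)\ge\frac23\bigl(1+\rho_L(x)\bigr)
\end{equation}
for every $x\ge\max(1,M/q)$; for $x>L$ this is again trivial. If $K$ divides $N$ and $M\ge N/K$, the choice $L=K$ and $x=KM/N$ proves the last statement of the theorem.

To prove (\ref{eq:allgap}), let $4\le M\le N$, and take
\[
L=\min\bigl(K,\lfloor NM^{-1/2}\rfloor\bigr),\qquad x=\frac{LM}{N-L+1}\ge\frac Mq .
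\]
We claim that (\ref{eq:env}) holds for this $x$. Only the case $x<1$ needs an argument. By \cite[Theorem~2]{yma2}, with its parameters set to $s=L$ and $\alpha=1$, there is an $\ell\in[L]$ such that
\[
R^*(M)\ge L-\frac{L(L+1)-\ell(\ell-1)}{2(N-\ell+1)}\,M .
\]
The right side is at least $L-(L+1)x/2$, which equals $\rho_L(x)$ when $x<1$. This proves the claim.

Since $L\le NM^{-1/2}$ and $M\ge4$, we have $x\le(1+2M^{-1/2})LM/N$. Apply Lemma~\ref{lem:compare} with $\mu=M/N$ and $\eta=2M^{-1/2}$. The choice of $L$ gives $\theta\le M^{-1/2}$. Combining the result with (\ref{eq:env}) proves (\ref{eq:allgap}).

\section{Conclusion}

The tradeoff of \cite{man} is exact for arbitrary placement under demand-local delivery when $N\ge K(K+1)/2$, and for arbitrary delivery under separable placement when $N\ge K$. For such large libraries, a better code would have to mix files in its caches and also make its broadcasts depend on files that nobody requested. We have not ruled out such codes, and the exact unrestricted tradeoff remains open. Theorem~\ref{thm:all} limits their possible gain to a factor of $3/2+o(1)$ when the buffer and the rate are large.

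\end{document}
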